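# Sharp Query Complexity of Learner-Private Search with Noisy Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

In private sequential learning, a learner locates an unknown threshold by adaptive comparisons, while an eavesdropper who sees the queries but not the responses tries to locate it too. For noiseless responses the optimal number of queries is known almost exactly. For noisy responses it has been known only up to multiplicative constants that depend on the noise level. We determine these constants for both standard notions of accuracy.

Suppose that the learner needs precision $\epsilon$, and that the eavesdropper may reach precision $\delta$ with probability at most $1/L$. For large $L$, we show that learning with failure probability $1/M$ takes about $\frac1C\ln\frac1\delta+L\left(\frac1C\ln\frac\delta\epsilon+\frac2D\ln M\right)$ queries. Here $C$ is the capacity of the response channel and $D$ is the divergence between its two output laws. The formula also holds for every fixed $L$ when $M$ grows more slowly than any power of $1/\epsilon$. For mean absolute error and large $L$, the complexity is the maximum of two terms, governed by the capacity and by the cutoff rate. It therefore has a phase in which privacy is free to first order. Our strategies use a cascade of searches with geometrically shrinking sets of decoys.

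## 1 Introduction

An adaptive learner reveals what she knows through what she asks. A firm that runs price experiments gradually concentrates its test prices near the price it will charge. An active learner requests labels ever closer to her decision boundary. An observer of these requests can copy the result without paying for the data.

Private Sequential Learning [1] isolates this problem in its simplest form. A learner searches for a target in $[0,1)$ by comparisons and must find it to precision $\epsilon$. An adversary who sees only the queries must not find it to precision $\delta$ with probability above $1/L$. With exact responses, the optimal number of queries is $\log_2\frac1{L\delta}+L\log_2\frac\delta\epsilon+O(L)$ [2, 3].

Responses from experiments or annotators are rarely exact. Xu [2] raised the noisy problem, and Xu, Xu and Yang [3] found its order of magnitude when each response is flipped independently:

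$$
N_{\mathsf{whp}}\asymp\ln\frac1\epsilon+L\ln\frac{M\delta}{\epsilon},
\qquad
N_{\mathsf{avg}}\asymp\ln\frac1\epsilon+L\ln\frac\delta\epsilon .
\tag{1}
$$

The first quantity refers to failure probability $1/M$, and the second to mean absolute error. The hidden constants depend on the noise, and those in the upper and lower bounds do not match.

The purpose of this paper is to find the constants in (1). The natural approach is to take the best noisy search of fixed length and copy it at $L$ locations. This turns out to be suboptimal. A search of fixed length must reserve queries for unusually bad noise, and copying it multiplies that reserve by $L$. We show that each decoy need only pay for *typical* noise, even though the total budget must be respected on every run. Bad noise can be handled with far fewer decoys, because rare events contribute little to the adversary's chance of success.

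### 1.1 Related Work

*Learner privacy.* Copying a search across translated intervals is due to Tsitsiklis, Xu and Xu [1]. The unprotected first phase of our strategies follows [3]. Our lower bounds use the proportional-sampling adversary of [2], with the truncation introduced in [3]. To prove privacy we reveal a list of candidates to the adversary and show that the target is uniform on it, as in the genie-aided argument of [4].

*Noisy binary search.* Burnashev and Zigangirov [5] showed that noisy comparisons can be used at the channel capacity; see also [6]. Waeber, Frazier and Henderson [7] proved geometric decay of the mean error for probabilistic bisection. Gu and Xu [8] studied the sharp constants for the *expected* number of queries without privacy. The per-decoy cost in our first theorem has the same form as their bound.

*Coding with feedback.* The constant $D$, and the idea of confirming a tentative decision, come from variable-length coding [9, 10]. Lalitha and Javidi [11] observed that rarely used extra time can recover variable-length performance. Detecting an exceptional hypothesis from the frequency of the outputs appears in unequal error protection [12]. Our cutoff-rate lower bound is a version of Arıkan's guessing argument [13]; see [14] for related bounds on estimation error.

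## 2 The Model: Private Learning from Noisy Comparisons

We use the noisy Bayesian model of [3]. All logarithms are natural unless a base is shown.

**Learner.** The target $X^*$ is uniform on $[0,1)$. The correct response to a query $q\in[0,1]$ is $+1$ if $X^*\ge q$ and $-1$ otherwise. Each response is flipped independently with a known probability $p\in(0,1/2)$, and we write $\bar p=1-p$. The learner chooses each query from the earlier responses and a private random seed. After $n$ queries she outputs an estimate $\widehat X$. If she finishes early, she fills the sequence with queries at $0$.

**Accuracy.** The *high-probability* criterion requires
$$\mathbb P\{|\widehat X-X^*|>\epsilon/2\}\le 1/M .$$
The *average* criterion requires $\mathbb E|\widehat X-X^*|\le\epsilon/2$.

**Adversary.** The adversary knows the strategy and sees the ordered queries, but sees neither the responses nor the seed. For an integer $L\ge2$, the strategy is $(\delta,L)$-private if every possibly randomized function $\widetilde X$ of the queries satisfies
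$$
\mathbb P\{|\widetilde X-X^*|\le\delta/2\}\le 1/L .
$$
We call the event on the left a *breach*.

**Private query complexity.** We write $N_{\mathsf{whp}}(\epsilon,M,\delta,L)$ and $N_{\mathsf{avg}}(\epsilon,\delta,L)$ for the least $n$ that admits a private strategy meeting the respective criterion. Throughout, we assume
$$4\epsilon\le\delta\le \frac1{2L}.$$
No strategy is private when $\delta>1/L$.

## 3 Main Results

The answers involve the capacity, the divergence and the cutoff rate of the response channel:

$$
C=\ln2+p\ln p+\bar p\ln\bar p,\qquad
D=(1-2p)\ln\frac{\bar p}{p},\qquad
R=\ln\frac{2}{1+2\sqrt{p\bar p}} .
$$

### 3.1 High-probability criterion

Define
$$
\Psi_{\mathsf{whp}}=\frac1C\ln\frac1\delta+L\left(\frac1C\ln\frac\delta\epsilon+\frac2D\ln M\right).
$$

**Theorem 1 (High-Probability Query Complexity).** *For every $\eta>0$ there is a constant $c=c(p,\eta)$ such that, whenever $1/\epsilon\ge c$ and $M\ge c$,*
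$$
(1-\eta)\left(\Psi_{\mathsf{whp}}+\frac{\ln M}{D}\right)\le N_{\mathsf{whp}}\le(1+\eta)\Psi_{\mathsf{whp}}+c\ln M .
$$

Thus, as $\epsilon\to0$ and $M\to\infty$, we have $N_{\mathsf{whp}}\sim\Psi_{\mathsf{whp}}$ if and only if $\ln M=o(\Psi_{\mathsf{whp}})$. This condition holds whenever $L\to\infty$, at any speed. It also holds for every fixed $L$ when $\ln M=o(\ln\frac1\epsilon)$.

### 3.2 Average criterion

Define
$$
\Psi_{\mathsf{avg}}=\max\left\{\frac1C\left(\ln\frac1\delta+L\ln\frac\delta\epsilon\right),\ \frac1R\ln\frac1\epsilon\right\}.
$$

**Theorem 2 (Average Query Complexity).** *For every $\eta>0$ there is a constant $c=c(p,\eta)$ such that, whenever $\delta/\epsilon\ge c$,*
$$
(1-\eta)\Psi_{\mathsf{avg}}\le N_{\mathsf{avg}}\le(1+\eta)\Psi_{\mathsf{avg}}+c\ln\frac\delta\epsilon .
$$

Thus, as $\delta/\epsilon\to\infty$, we have $N_{\mathsf{avg}}\sim\Psi_{\mathsf{avg}}$ whenever $L\to\infty$ or $\ln\frac\delta\epsilon=o(\ln\frac1\epsilon)$. In both theorems the constant $c$ is independent of $L$.

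## 4 Discussion

**A phase of free privacy.** The second term of $\Psi_{\mathsf{avg}}$ is a lower bound even without a privacy requirement. In the regimes just described, privacy therefore costs nothing to first order as long as
$$
(L-1)\ln\frac\delta\epsilon\le\left(\frac CR-1\right)\ln\frac1\epsilon .
$$
A learner who controls her mean error must keep a reserve for bad noise, and on typical runs she can spend it on decoys. At $p=0.1$ we have $C/R\approx1.65$. For exact responses $C=R$, and the phase disappears.

**Comparison with replicated search.** Suppose that the position within an interval of length $\delta$ is found by one search of fixed length, copied $L$ times. By inequality (8) below, the average criterion then requires about $\frac LR\ln\frac\delta\epsilon$ queries. For large $L$, Theorem 2 improves the coefficient by the factor $C/R$, which tends to $2$ as $p\to1/2$.

**Open questions.** We do not determine the exact constant when $L$ is bounded and the additive term in our upper bound is comparable to the whole budget. This includes the average criterion with both $L$ and $\delta$ fixed. Theorem 1 shows that for the high-probability criterion the formula does need a correction in this regime. We also leave open the range $1/(2L)<\delta\le1/L$, and noise that depends on the query location.

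## 5 Proof of Main Results

### 5.1 Overview of Main Ideas

**High-probability setting.** The learner first finds, without protection, a window of slightly more than $L$ cells of width about $\delta$. She then copies across these cells a search that is allowed to give up with a small constant probability. If it gives up, she narrows the window by a large factor and tries again. Both the costs of the later attempts and their contributions to the breach probability form rapidly decreasing geometric series.

For the lower bound, we find two disjoint groups of queries near $X^*$. About $\frac1C\ln\frac\delta\epsilon$ are needed to come within $2\epsilon$ of the target. About $\frac1D\ln M$ more are needed on each side of it. Privacy forces all these queries to form at most a $1/L$ fraction of the sequence.

**Average setting.** Now errors must be controlled at every scale, and separate confirmations would be too expensive. We use the search itself as a check. A search near capacity receives nearly balanced responses, whereas a search in a wrong interval receives biased ones. If this check fails during the unprotected phase, the learner switches to a recovery procedure that works at the cutoff rate.

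**Conventions and a known tool.** We fix a small $\eta$. Constants and $O(\cdot)$ may depend on $p$ and $\eta$, while $O_p(\cdot)$ depends only on $p$. It suffices to prove the theorems with factors $1\pm O_p(\eta)$. Intervals in partitions are closed on the left and open on the right.

Let $B=-\ln(2\sqrt{p\bar p})$. By the Chernoff bound, at least half of $m$ responses are flipped with probability at most $e^{-Bm}$. We will use
$$
R<C<B,\qquad R\le B/2 .
\tag{2}
$$
The inequality $R<C$ is strict Jensen, and $R\le B/2$ is the AM–GM inequality. For $C<B$, put $v=1-2p$ and compare the series $C=\sum_{i\ge1}\frac{v^{2i}}{2i(2i-1)}$ and $B=\sum_{i\ge1}\frac{v^{2i}}{2i}$.

**Lemma 1 ([5, 6]).** *For every $\eta>0$ there is a constant $c$ with the following property. Let an interval be partitioned into $G$ subintervals, and let $0<\gamma\le1/2$. There is a randomized procedure that queries only their endpoints and uses at most $(1+\eta)\frac{\ln G}{C}+c\ln\frac1\gamma$ queries. For every target in the interval, it returns the subinterval containing the target with probability at least $1-\gamma$.*

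### 5.2 Proof under the High-Probability Criterion

We begin with a construction used in both upper bounds. Fix a width $\Delta\in(\delta,2\delta]$. A *cell* is an interval $[j\Delta,(j+1)\Delta)$, and a *window* is a union of consecutive cells in $[0,1)$.

To make a *comb query* at $z\in\mathbb R$ on a window $W$, the learner submits all points of $(z+\mathbb Z)\Delta$ that lie in $W$, in increasing order. For the other points of this set she privately simulates noisy responses, as if the target were in $W$. The cost is one query per cell of $W$.

A *checked search* of length $t$ makes $t$ noisy comparisons with a real target $u$. It then either accepts with an estimate $\hat u$ or rejects. Given a checked search and an integer $r$ with $e^{-Br}\le1/2$, an *attempt* on $W$ has two steps.

1. Make $r$ comb queries at $0$, and let $Y_j$ be the sum of the responses at $j\Delta$. Define $S_0=0$ and $S_j-S_{j-1}=Y_j$ for $j\in\mathbb Z$. Let $\hat\jmath$ be the smallest maximizer of $S_j$, which exists almost surely.
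2. Run the checked search. When it asks for $z$, make a comb query at $z$ and give it the response at $(\hat\jmath+z)\Delta$. If it accepts with $\hat u$, the attempt accepts with the estimate $(\hat\jmath+\hat u)\Delta$.

**Lemma 2.** *Consider an attempt on $W$ with target $x$.*

*(a) If $x\in W$, the checked search receives correctly distributed responses for the target $u=x/\Delta-\hat\jmath$. Moreover, $\mathbb E\big|\hat\jmath-\lfloor x/\Delta\rfloor\big|\le8e^{-Br}$.*

*(b) The joint law of the submitted queries and the verdict depends on $x\in W$ only through $x\bmod\Delta$. It depends on $x\notin W$ only through the side of $W$ on which $x$ lies.*

Now set
$$
g=\lceil1/\eta\rceil+1,\qquad \gamma=\frac1{8g^2},\qquad L_0=L+\lceil L/g\rceil<2L,\qquad h=\lfloor\log_gL_0\rfloor .
$$
Partition $[0,1)$ into *level-0 windows* of $L_0$ cells each. Unless stated otherwise we use $\lceil1/(L_0\delta)\rceil-1$ of them, which gives $\Delta\in(\delta,2\delta]$. For $i<h$, split each level-$i$ window into $g$ windows of level $i+1$, as equally as possible. A level-$i$ window then has between $\lfloor L_0/g^i\rfloor\ge L_0/(2g^i)$ and $\lceil L_0/g^i\rceil$ cells.

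**Algorithm 1: The cascade.** The inputs are a checked search of length $t$ and a number $s\ge1$. All attempts use $r=\lceil B^{-1}\ln(16/\gamma)\rceil$.

1. *First phase.* Choose a level-0 window $W_0$, querying only endpoints of level-0 windows.
2. For $i=0,\dots,h$, make an attempt on $W_i$.
   - If it accepts, output its estimate, projected onto the closure of $W_0$, and stop.
   - If it rejects and $i<h$, choose $W_{i+1}$ among the $g$ parts of $W_i$ by Lemma 1, with error probability $e^{-s}$.
3. If all attempts reject, divide $W_h$ into $\lceil 16g\delta/\epsilon\rceil$ equal pieces, each of length at most $\epsilon/8$. Apply Lemma 1 with error probability $e^{-s}$, and output the midpoint of the returned piece.

**Lemma 3.** *Suppose that the checked search rejects with probability at most $\gamma/2$ for every $u\in[0,1)$. Then:*

*(a) For every target, the expected number of attempts on windows containing it is at most $2$.*

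*(b) The breach probability is at most $\frac1L-\frac1{(2g+2)L}$.*

*(c) If $t$ is large and $s+\ln\frac\delta\epsilon=O(t+\ln L)$, then steps 2 and 3 use at most $(1+O_p(\eta))Lt+O(t)$ queries.*

We prove both lemmas at the end of this subsection.

*Proof of the upper bound in Theorem 1.* We distinguish two cases.

**Small $M$.** Use $\lceil 1/(L\delta)\rceil-1$ windows of exactly $L$ cells, and choose one by Lemma 1 with error probability $1/(3M)$. Make a single attempt on it with $r=\lceil B^{-1}\ln(24M)\rceil$. Its search applies Lemma 1 to $\lceil2\delta/\epsilon\rceil$ equal pieces of $[0,1)$ with error probability $1/(3M)$, and always accepts the midpoint of the returned piece.

By Lemma 2(a), the total error probability is at most $1/M$. By Lemma 2(b), given the queries, the window of $X^*$ and $X^*\bmod\Delta$, the target is uniform on $L$ points that are more than $\delta$ apart. The strategy is therefore private. For some constant $c_1$, it uses at most
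$$
\frac{1+\eta}{C}\left(\ln\frac1\delta+L\ln\frac\delta\epsilon\right)+c_1L\ln M
$$
queries. This proves the bound when $c_1\ln M\le\eta\ln\frac\delta\epsilon$.

**Large $M$.** Otherwise $\ln\frac\delta\epsilon=O(\ln M)$, and we use Algorithm 1. The first phase is Lemma 1 with error probability $1/(4M)$, and we take $s=\ln(4(h+1)M)$.

The checked search applies Lemma 1 to $\lceil2\delta/\epsilon\rceil$ equal pieces of $[0,1)$, with error probability $\gamma/4$. It then queries each endpoint of the returned piece $m$ times. It accepts the midpoint if, at both endpoints, a fraction at least $\bar p-\zeta$ of the responses point into the piece.

Choose $\zeta\in(0,1-2p)$ so small that the divergence of $\mathrm{Bernoulli}(\bar p-\zeta)$ from $\mathrm{Bernoulli}(p)$ is at least $D/(1+\eta)$. Take $m=\lceil(1+\eta)D^{-1}\ln(4M)\rceil$. By the Chernoff bound, for any real target a wrong piece is accepted with probability at most $1/(4M)$. By the law of large numbers, a correct piece is rejected with probability at most $\gamma/4$ once $M$ is large. Lemma 3 therefore applies and gives privacy.

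The first phase and the later uses of Lemma 1 contribute at most $1/(2M)$ to the error probability. By Lemma 3(a), wrong acceptances on windows containing the target contribute at most $2/(4M)$. So the strategy is accurate. Finally,
$$
t=(1+O_p(\eta))\left(\frac1C\ln\frac\delta\epsilon+\frac2D\ln M\right)=O(\ln M).
$$
Adding the cost of the first phase to Lemma 3(c) completes the proof. ∎

The lower bound rests on two further lemmas. The first limits how fast queries can approach the target.

**Lemma 4.** *There is a constant $c$ with the following property. Let the target be uniform on an interval $J$ of length $\Lambda$, and let $\rho>0$. For any strategy, with probability at least $1-\eta$, none of the first $\frac{1-\eta}{C}\ln\frac\Lambda\rho-c$ queries that fall in the closure of $J$ is within distance $\rho$ of the target.*

The second says that confirmation is needed on both sides, and that it must finish well before the deadline.

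**Lemma 5.** *Suppose that a strategy with $n$ queries meets the high-probability criterion, and let $m=\lfloor(1-\eta)D^{-1}\ln M\rfloor$. If $M$ and $1/\epsilon$ are large, then with probability at least $1-\eta$, each of $(X^*-2\epsilon,X^*]$ and $(X^*,X^*+2\epsilon]$ contains more than $m$ of the first $n-m$ queries.*

*Proof of the lower bound in Theorem 1.* Fix an accurate and private strategy with $n$ queries.

**Step 1: discard the early queries.** Apply Lemma 4 with $J=[0,1)$ and $\rho=\delta/2$. This gives an integer $n_0\ge0$ with $n_0\ge\frac{1-\eta}{C}\ln\frac1\delta-O(1)$. With probability at least $1-\eta$, none of the first $n_0$ queries is within $\delta/2$ of $X^*$.

**Step 2: count the queries near the target.** Divide $[0,1)$ into $\lceil2/\delta\rceil$ equal intervals, whose length $\Lambda$ lies in $[\delta/3,\delta/2]$. Condition on the interval $J$ containing $X^*$, and apply Lemma 4 with $\rho=2\epsilon$. This gives an integer $n_1\ge0$ with $n_1\ge\frac{1-\eta}{C}\ln\frac\delta\epsilon-O(1)$. With probability at least $1-\eta$, none of the first $n_1$ queries in the closure of $J$ is within $2\epsilon$ of $X^*$. If $\Lambda<4\epsilon$, we take $n_1=0$.

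Suppose that the event of Lemma 5 also holds. If $\Lambda\ge4\epsilon$, one of the two intervals in that lemma lies inside $J$. Its queries must then be preceded by $n_1$ queries in the closure of $J$ that are farther than $2\epsilon$ from $X^*$. Hence, with probability at least $1-3\eta$, at least $n_1+2m$ queries with indices in $(n_0,n-m]$ lie within $\delta/2$ of $X^*$.

**Step 3: sample a query.** Let the adversary output the query whose index is uniform in $(n_0,n-m]$. Privacy implies
$$
\frac1L\ge\frac{(1-3\eta)(n_1+2m)}{n-m-n_0}.
$$
Thus $n\ge n_0+m+(1-3\eta)L(n_1+2m)$. The $O(1)$ terms are absorbed because $m$ is large. ∎

*Proof of Lemma 2.* If $x\in W$, the real and simulated responses together have the law of a noisy oracle for $x$ on the whole line. This gives the first claim of (a).

Let $j=\lfloor x/\Delta\rfloor$ and $i\ne0$. The inequality $S_{j+i}\ge S_j$ requires at least half of $r|i|$ responses to be flipped. Therefore
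$$\mathbb E|\hat\jmath-j|\le2\sum_{i\ge1}ie^{-Bri}\le8e^{-Br}.$$

The law of $\hat\jmath-j$ does not depend on $x\in W$, so the law of $u$ depends only on $x\bmod\Delta$. The submitted combs are determined by the queries $z$ of the checked search, without reference to $\hat\jmath$. This proves (b) for $x\in W$. For $x\notin W$, all real queries have the same correct response, which is determined by the side. ∎

*Proof of Lemma 3.* By Lemma 2(a), an attempt on a window containing the target rejects with probability at most $\gamma$, conditionally on the target and the past. Let $Z$ count such rejections. Then $\mathbb P\{Z\ge i\mid X^*\}\le\gamma^i$, which proves (a).

For (b), suppose that $Z=i\le h$, and let $W^*$ be the level-$i$ window containing $X^*$. Every operation of the run is of one of three kinds:

- a query at an endpoint of a window of level at most $i$;
- an attempt on a window that contains $W^*$;
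- an operation on a window disjoint from $W^*$.

By Lemma 2(b), the joint law of the queries and the event $\{Z=i\}$ is the same for all targets in $W^*$ that are congruent modulo $\Delta$.

Now reveal $Z$, $W^*$ and $X^*\bmod\Delta$ to the adversary. The target remains uniform on a set with one point in each cell of $W^*$, and these points are more than $\delta$ apart. The conditional breach probability is thus at most $1/L_0$ for $i=0$, and at most $2g^i/L_0$ for $1\le i\le h$. The latter bound also holds for $i=h+1$, where it exceeds one. Summing over $i$ bounds the breach probability by
$$
\frac1{L_0}\Big(1+2\sum_{i\ge1}(g\gamma)^i\Big)\le\frac{1+1/(2g)}{(1+1/g)L}=\frac1L-\frac1{(2g+2)L}.
$$

For (c), the attempts use at most
$$
(t+r)\sum_{i=0}^h\lceil L_0/g^i\rceil\le(t+r)\big((1+2\eta)L+h+3\big)
$$
queries. The other operations use $O\big((h+1)(s+\ln\frac\delta\epsilon)\big)$. Since $r$ is a constant and $h=O(\ln L)$, the total is $(1+O_p(\eta))Lt+O(t\ln^2L)$. Any constant multiple of $\ln^2L$ is at most $\eta L+O(1)$. ∎

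*Proof of Lemma 4.* By the choice of $c$, we may assume that $\Lambda/\rho$ is large. Put $t=\lfloor\frac{1-\eta}C\ln\frac\Lambda\rho\rfloor$. Append queries if necessary, so that at least $t$ fall in the closure of $J$.

Consider the experiment in which the first $t$ such queries are answered by fair coins. Responses outside $J$ carry no information about the position within $J$. In this experiment the $t$ queries are therefore independent of the target, and one of them comes within $\rho$ of it with probability at most $2t\rho/\Lambda$.

Under the true law, the log-likelihood ratio against this experiment is a sum of $t$ independent, identically distributed terms with mean $C$. It exceeds $(1-\eta/2)\ln\frac\Lambda\rho$ with probability at most $\eta/2$. The true probability of coming within $\rho$ is thus at most $\eta/2+2t(\rho/\Lambda)^{\eta/2}\le\eta$. ∎

*Proof of Lemma 5.* Fix $x<1-2\epsilon$ and put $x'=x+2\epsilon$. Let $\mathbb P_x$ and $e(x)$ be the law and the error probability under target $x$. Let $E_x$ be the event that at most $m$ of the first $(n-m)_+$ queries lie in $(x,x']$.

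Define a hybrid law $\mathbb H$ that answers the first $(n-m)_+$ queries for target $x$ and the rest for target $x'$. Then $\mathbb H(E_x)=\mathbb P_x(E_x)$.

Only queries in $(x,x']$ distinguish the two targets. Under $\mathbb H$, each of $\ln\frac{d\mathbb H}{d\mathbb P_x}$ and $\ln\frac{d\mathbb H}{d\mathbb P_{x'}}$ is a partial sum of a random walk with bounded steps of mean $D$. On $E_x$ both sums have at most $m$ terms. By Kolmogorov's maximal inequality, both are then at most $(1-\eta/2)\ln M$, outside an event of probability $O(1/\ln M)$.

No estimate is accurate for both $x$ and $x'$. Consequently,
$$
\mathbb P_x(E_x)\le O(1/\ln M)+M^{1-\eta/2}\big(e(x)+e(x')\big).
$$
Integrating over $x$, the claim fails on the right side with probability at most $2\epsilon+O(1/\ln M)+2M^{-\eta/2}\le\eta/2$. The left side is treated in the same way, with $x'=x-2\epsilon$. ∎

### 5.3 Proof under the Average Criterion

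Using (2), choose $\zeta>0$ and then $\eta'\in(0,\eta]$ such that
$$
B':=B-\frac\zeta2\ln\frac{\bar p}{p}\ge\max\Big\{C,\frac{5B}6\Big\},\qquad \eta'C\le\frac{\zeta^2}8,\qquad(1+\eta')R<C .
$$
For a large integer $K$, let $\ell=\lceil(1+\eta')C^{-1}\ln K\rceil$. Since $R+C/3\le 5B/6$, we have
$$
e^{R\ell}\le K\le e^{C\ell},\qquad K^{1/3}e^{(R-B')\ell}\le1 .
\tag{3}
$$

A *stage* divides the current interval into $K$ equal parts and selects one, using exactly $\ell$ queries at their endpoints. By Lemma 1, applied with $\eta'/2$, its error probability can be made $K^{-\Omega(1)}$. The stage *passes* if the sum of its responses has absolute value at most $\zeta\ell$. Running $k$ stages from an interval $I_0$ produces $I_0\supset I_1\supset\dots\supset I_k$.

**Lemma 6.** *(a) If the target is uniform on $I_0$, then with probability at least $1-kK^{-\Omega(1)}$ all stages are correct and pass.*

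*(b) For every real target $x$ and $0\le i\le j\le k$,*
$$
\mathbb P_x\{x\notin I_i,\ \text{stages }i+1,\dots,j\text{ pass}\}\le e^{-B'\ell(j-i)}\le K^{-(j-i)} .
$$

The next lemma resumes a search from a chain of intervals that may have gone wrong at an unknown depth.

**Lemma 7.** *There is a constant $c=c(p)$ with the following property. Let $[0,1)=I_0\supset\dots\supset I_j$ be intervals with $|I_i|=K^{-i}$, and let $m\ge2$. There is a procedure with $m$ queries such that, for every $x\in[0,1)$,*
$$
\mathbb E_x|\widehat X-x|\le(cK^{1/3})^{j-i+1}K^{-i}\,e^{-Rm+c\sqrt m\ln m},
$$
*where $i$ is the largest index with $x\in I_i$.*

Lemma 6 is proved at the end of this subsection, and Lemma 7 in Appendix A.

*Proof of the upper bound in Theorem 2.* We use Algorithm 1. Let $k$ be a large constant.

**The checked search.** Draw $U$ uniformly from $[0,1)$ and run $k$ stages from $I_0=[-U,2-U)$. If all stages pass, accept the midpoint of $I_k$. Take
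$$
K=\Big\lceil\big(32(2k+3)\delta/\epsilon\big)^{1/(k-1)}\Big\rceil .
$$
The length is $t=k\ell=(1+O_p(\eta))C^{-1}\ln\frac\delta\epsilon$.

For any $u\in[0,1)$, the position of $u$ relative to $I_0$ has at most twice the uniform density. By Lemma 6(a), the rejection probability is at most $\gamma/2$ once $\delta/\epsilon$ is large. Lemma 3 therefore applies.

For any real $u$ and any point $\hat u$ in the closure of $I_k$,
$$
|\hat u-u|\le|I_k|+\sum_{i=1}^k|I_{i-1}|\,\mathbf 1\{u\notin I_i\}+\operatorname{dist}(u,I_0).
\tag{4}
$$
Lemma 6(b) then gives
$$
\mathbb E\big[|\hat u-u|;\ \text{accept}\big]\le2(k+1)K^{1-k}+\operatorname{dist}(u,I_0)K^{-k},
$$
conditionally on $u$ and $I_0$. In an attempt on a window containing the target, $\mathbb E\operatorname{dist}(u,I_0)\le1$ by Lemma 2(a). By Lemma 3(a), all such attempts contribute at most $2\Delta(2k+3)K^{1-k}\le\epsilon/8$ to the mean error.

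Take $s=\ln(64(h+1)L\delta/\epsilon)$. Since $|W_0|\le4L\delta$, errors in the later uses of Lemma 1 contribute at most $\epsilon/16$ on the event $X^*\in W_0$. A correct final search contributes at most $\epsilon/16$. Hence
$$
\mathbb E\big[|\widehat X-X^*|;\ X^*\in W_0\big]\le\epsilon/4 .
\tag{5}
$$
By Lemma 3(c), steps 2 and 3 of the cascade use at most
$$
(1+O_p(\eta))\frac LC\ln\frac\delta\epsilon+O\Big(\ln\frac\delta\epsilon\Big)
\tag{6}
$$
queries. It remains to design the first phase. Let $c_0$ be a large constant, chosen after $k$.

**The first phase when $\ln\frac1\delta\le c_0\ln\frac{L\delta}\epsilon$.** Apply Lemma 1 with error probability $\epsilon/4$. Its cost is $O(\ln\frac1\epsilon)=O(\ln\frac{L\delta}\epsilon)$, which is absorbed in (6). Accuracy follows from (5), and privacy from Lemma 3(b).

**The first phase when $\ln\frac1\delta>c_0\ln\frac{L\delta}\epsilon$.** We use a second staged search. From here on, $K$ and $\ell$ refer to this search. Put
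$$K=\lceil(L_0\delta)^{-1/k}\rceil-1,$$
and use $K^k$ level-0 windows. For large $c_0$ we have $K\ge(L\delta/\epsilon)^{c_0/(2k)}$ and $\Delta\in(\delta,2\delta]$. For large $k$ we also have
$$
\max\{1,4B\}\,\ell\le\eta\ln\frac1\delta .
\tag{7}
$$

Let $n'=\lceil(1+\eta)R^{-1}\ln\frac1\epsilon\rceil$. The learner proceeds as follows.

1. She runs $k$ stages from $[0,1)$, stopping as soon as one fails to pass.
2. If all pass, she queries each endpoint of $I_k$ a total of $2\ell$ times. If a strict majority points inward at both, she sets $W_0=I_k$ and continues with the cascade.
3. Otherwise she *aborts*. If $j$ stages have passed, she runs Lemma 7 on $I_0,\dots,I_j$ with $m=n'-j\ell$, and outputs its estimate. Since $R<C$, we have $m\ge2$.

*Query complexity.* An aborted run uses at most $n'+4\ell$ queries. Any other run uses $(k+4)\ell\le(1+O_p(\eta))C^{-1}\ln\frac1\delta$ queries in addition to (6). By (7), both totals satisfy the claimed bound.

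*Privacy.* The majority vote at each endpoint errs with probability at most $e^{-2B\ell}\le K^{-2}$. By Lemma 6(a), the learner aborts with probability at most $(k+2)K^{-\Omega(1)}$. For large $c_0$, this is at most $1/((2g+2)L)$. Before an abort she queries only endpoints of level-0 windows. We may therefore count every abort as a breach and apply Lemma 3(b) to the remaining runs.

*Accuracy.* By (4) and Lemma 6(b), entering the cascade with a wrong window contributes at most
$$
(k+1)K^{1-k}\cdot K^{-2}\le\frac{4(k+1)L\delta}K\le\frac\epsilon8
$$
to the mean error.

Now consider an abort after $j$ passed stages, where $i\le j$ is the largest index with $X^*\in I_i$. By Lemma 6(b), this event has probability at most $e^{-B'\ell(j-i-1)}$. By Lemma 7, it contributes at most
$$
e^{B'\ell}K^{1/3}\Big(K^{1/3}e^{(R-B')\ell}\Big)^{j-i}\Big(\frac{e^{R\ell}}K\Big)^{i}e^{-Rn'+o(n')}
\le e^{2B\ell}\epsilon^{1+\eta-o(1)}\le\epsilon^{1+\eta/2-o(1)} .
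$$
Here we used (3) and (7), and the $o(\cdot)$ terms refer to $\epsilon\to0$. There are at most $(k+1)^2$ pairs $(i,j)$, so aborts contribute at most $\epsilon/8$ in total. Together with (5), the mean error is at most $\epsilon/2$. ∎

*Proof of the lower bound in Theorem 2.* We treat the two terms of $\Psi_{\mathsf{avg}}$ in turn.

**The capacity term.** Let $n_0$ and $J$ be as in the lower bound of Theorem 1. By Markov's inequality, $|\widehat X-X^*|\le\epsilon/\eta$ with probability at least $1-\eta$. Conditionally on $J$, append one query at the projection of $\widehat X$ onto the closure of $J$, and apply Lemma 4 with $\rho=\epsilon/\eta$.

It follows that, with probability at least $1-3\eta$, at least $\frac{1-\eta}C\ln\frac\delta\epsilon-O(1)$ real queries after time $n_0$ lie within $\delta/2$ of $X^*$. An adversary who samples uniformly from the last $n-n_0$ queries forces
$$
n\ge n_0+(1-3\eta)L\left(\frac{1-\eta}C\ln\frac\delta\epsilon-O(1)\right).
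$$

**The cutoff-rate term.** This part does not use privacy. Fix the seed, and let $P(y\mid x)$ be the probability of the response string $y$. For each $x$, response strings correspond bijectively to noise patterns. Hence $\sum_y\sqrt{P(y\mid x)}=(\sqrt p+\sqrt{\bar p})^n$. Two applications of Cauchy–Schwarz give
$$
e^{-Rn}\le\sum_y\left(\int_0^1\!\sqrt{P(y\mid x)}\,dx\right)^2
\le\sum_y\int_0^1\!P(y\mid x)\big(|x-\widehat X(y)|+\epsilon\big)dx\int_0^1\!\frac{dx}{|x-\widehat X(y)|+\epsilon}.
$$
Bounding the last integral and averaging over the seed, we obtain
$$
e^{-Rn}\le2\ln(1+1/\epsilon)\,\big(\mathbb E|\widehat X-X^*|+\epsilon\big).
\tag{8}
$$
For small $\epsilon$, accuracy now implies $n\ge(1-\eta)R^{-1}\ln\frac1\epsilon$. ∎

*Proof of Lemma 6.* For (a), note that the earlier stages depend only on the earlier base-$K$ digits of the target. Given that they were correct, the current digit is uniform. It remains to bound the probability that a stage is correct but does not pass.

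By Hoeffding's inequality, the realized noise pattern has probability at most $2^{-\ell}e^{(C+\zeta^2/8)\ell}$, outside an event of probability $e^{-\Omega(\ell)}$. By the same inequality, at most $2^{\ell+1}e^{-\zeta^2\ell/2}$ response strings fail to pass. For a fixed seed, each string leads to the correct selection for only one of the $K$ digits. The probability in question is therefore at most
$$
e^{-\Omega(\ell)}+\frac2K\,e^{(C-3\zeta^2/8)\ell}\le e^{-\Omega(\ell)}+4e^{-\zeta^2\ell/4}=K^{-\Omega(1)} .
$$

For (b), suppose that $x$ lies to the right of the current interval; the other case is symmetric. Every correct response is then $+1$. With $\omega=\sqrt{\bar p/p}$, each response $y$ satisfies $\mathbb E\,\omega^{-y}=e^{-B}$. Conditionally on the past, the stage thus passes with probability at most $\omega^{\zeta\ell}e^{-B\ell}=e^{-B'\ell}$. ∎

## A Proof of Lemma 7

The procedure combines the tempered weights and randomized rounding of [5] with backtracking as in [15]. Two auxiliary weights keep the responses balanced, in the manner of defensive forecasting [16]. All constants in this appendix depend only on $p$.

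Put
$$
\kappa=\frac{\sqrt{\bar p}-\sqrt p}{\sqrt{\bar p}+\sqrt p},\qquad a=1+\kappa,\qquad b=1-\kappa,\qquad\omega=a/b .
$$
Then $e^R=1+\kappa^2$. When the correct response is $\sigma$, the response $y$ satisfies
$$
e^R\,\mathbb P(y\mid\sigma)=\tfrac12(1+\kappa\sigma y)^2 .
\tag{9}
$$
For an operation that takes $\tau$ queries, we call $\mathbb E[e^{R\tau}Y]$ the *tilted mean* of $Y\ge0$. The *tilted probability* of an event is the tilted mean of its indicator.

**Endpoint tests.** A test with threshold $H$ queries one endpoint of an interval repeatedly. Let $Z$ be the number of outward responses minus the number of inward ones. The test passes when $Z=-1$ and fails when $Z=H$.

For both $z=a$ and $z=a/b^2\ge a^3$, we have
$$\tfrac12(b^2z+a^2/z)=\tfrac12(ab^2+a)\le\tfrac12(b+a)=1 .$$
By (9), $e^{Rt}z^{Z_t}$ is a supermartingale if the correct response is inward, and $e^{Rt}z^{-Z_t}$ is one if it is outward. Optional stopping gives the following upper bounds on the tilted probabilities.

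| Correct response | Pass | Fail |
|---|---|---|
| inward | $a$ | $a^{-3H}$ |
| outward | $b^2/a$ | $a^{H}$ |

**The recursive search.** Choose a large integer $\nu$, and define $\xi\in(0,1)$ by $\big(\frac{1+\xi}{1-\xi}\big)^{\nu/2}=\omega$. Since $\xi=O(1/\nu)$, we can arrange that
$$
(1+\xi y)^\nu=(1-\xi^2)^{\nu/2}\omega^y\ge e^{-R/6}\omega^y\qquad(y=\pm1).
\tag{10}
$$
Let $G=\lceil e^{\sqrt m}\rceil$. The constants $c_2\ge1$ and $\Gamma\ge4$ are fixed below.

For $F\ge1$, a call $\mathrm{Search}(I,F)$ divides $I$ into equal parts $1,\dots,G$, with endpoints $z_0<\dots<z_G$. It starts with weights $w_1=\dots=w_G=1/G$, auxiliary weights $u_+=u_-=1$, and a counter $P=1$. Its potential is
$$
\Phi=(1+u_+)^\nu(1+u_-)^\nu\prod_{l=1}^G(1+w_l),
$$
which is initially at most $\Phi_0:=e\,4^\nu$.

The *update* $(k,y)$ multiplies $w_l$ by $1+\kappa y$ for $l>k$ and by $1-\kappa y$ for $l\le k$. It also multiplies $u_\pm$ by $1\pm\xi y$. Write $\Phi(k,y)$ for the resulting potential. Each *step* of the call performs the first of the following rules that applies.

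1. If some $w_l\ge\Gamma$, run $\mathrm{Search}$ on part $l$ with parameter $c_2\Gamma$. If that call returns, divide $w_l$ by $\Gamma$ and multiply $P$ by $\sqrt\Gamma$.
2. If $\Phi(G,-1)\le\Phi(G,+1)$, test $z_G$. Otherwise, if $\Phi(0,+1)\le\Phi(0,-1)$, test $z_0$. Use the least integer $H\ge1$ with $a^{3H}\ge FP^2$. If the test fails, return. If it passes, apply the update $(G,-1)$ or $(0,+1)$ respectively, and multiply $P$ by $a$.
3. Otherwise $\Phi(\cdot,+1)-\Phi(\cdot,-1)$ changes sign between some $k-1$ and $k$. Choose a random $k'\in\{k-1,k\}$ such that $\mathbb E\Phi(k',+1)=\mathbb E\Phi(k',-1)=:\bar\Phi$. Query $z_{k'}$, apply the update $(k',y)$ for the response $y$, and multiply $P$ by $1+\kappa^2$.

Every factor of $\Phi$ obeys
$$(1+w(1+v))(1+w(1-v))\le(1+w)^2 .$$
In rule 2 the smaller of the two possible potentials is chosen, so $\Phi$ does not increase. In rule 3 the rounding affects only the factor of part $k$, and its average has the same form. Hence $\bar\Phi\le\Phi$.

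We also note that $w_l\le a\Gamma$ at all times, and that $P\ge e^{Rt}$ after $t$ steps.

**Return probabilities.** We claim that the tilted probability that $\mathrm{Search}(I,F)$ returns is at most
$$
c_2/F\quad\text{if }x\in I,\qquad\qquad c_2F^{1/3}\quad\text{if }x\notin I .
\tag{11}
$$
Take $c_2=a\Phi_0/(1-e^{-R/6})$, and then take $\Gamma$ so large that $c_2(c_2\Gamma)^{1/3}\le\sqrt\Gamma/2$.

We prove (11) for returns within a given number of queries, by induction on that number. A subcall starts only after at least one query. So we may assume that it returns in time with tilted probability at most $1/\Gamma$ if its interval contains $x$, and at most $\sqrt\Gamma/2$ otherwise.

Call a quantity *non-expanding* if its tilted mean after any step is at most its value before the step. Here we set it to zero if the call returns, or if a subcall does not return in time.

*Case $x\in I$.* The quantity $1/P$ is non-expanding, by inspection of the three rules. A failure after $t$ completed steps has tilted probability at most the tilted mean of $1/(FP^2)$ at that time. This is at most $e^{-Rt}/F$. Summing over $t$ gives (11).

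*Case $x\notin I$.* By symmetry, let $x$ lie to the right of $I$. Let $S$ be the sum of the signs $y$ over all updates so far, and put $Q=\Phi P\omega^{-S}$. This quantity is non-expanding:

- Under rule 1, $\Phi$ is multiplied by at most $2/\Gamma$. The total factor is at most $\frac{\sqrt\Gamma}2\cdot\sqrt\Gamma\cdot\frac2\Gamma=1$.
- Under rule 2, the factor is at most $\frac{b^2}a\cdot\omega\cdot a=ab$ at the right endpoint, and at most $a\cdot\omega^{-1}\cdot a=ab$ at the left endpoint.
- Under rule 3, $y$ is independent of the rounding. By (9), the factor is at most $\frac12(a^2/\omega+b^2\omega)(1+\kappa^2)=1-\kappa^4$.

By (10), $\Phi\ge u_+^\nu\ge P^{-1/6}\omega^S$, and so $Q\ge P^{5/6}$. A failure after $t$ completed steps has tilted probability at most the tilted mean of $a^H\le aF^{1/3}P^{2/3}$. This is at most $aF^{1/3}\Phi_0e^{-Rt/6}$. Summing over $t$ gives (11).

This argument also shows that, when $x\notin I$, the tilted probability of reaching any given step is at most $\Phi_0$.

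**Progress inside the interval.** Let $x\in I$, and let $w$ be the weight of the part containing $x$. We claim that
$$V=\frac{\Phi}{w(1+w)}$$
is non-expanding. Under rule 1, the factor is at most $\frac1\Gamma\cdot\Gamma$ for the part containing $x$, and at most $\frac{\sqrt\Gamma}2\cdot\frac2\Gamma$ for any other part. Under rule 2, $w$ is multiplied by $a$, which pays for the test.

Under rule 3, let $\sigma$ be the correct response and put $v=\kappa\,\mathbb E\sigma$, where the mean is over the rounding. The weight $w$ is multiplied by $1+\kappa\sigma y$. By (9), the tilted mean of $V$ after the step is
$$
\frac{\bar\Phi}{w}\cdot\frac12\sum_{y=\pm1}\frac{1+vy}{1+w(1+vy)} .
$$
Indeed, if $x$ is not in part $k$, then $\sigma$ does not depend on the rounding. If $x$ is in part $k$, then the product of the other factors of $\Phi$ does not. By concavity of $z\mapsto z/(1+wz)$, the displayed quantity is at most $V$.

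Initially $V\le\Phi_0G$, and always $V\ge1/(a\Gamma)$. So when $x\in I$, the tilted probability of reaching any given step is at most $a\Gamma\Phi_0G$.

**Stopping at a deadline.** Let $A_n$ be the event that a call, together with its subcalls, makes an $n$th query. On $A_n$, let $\widehat X_n$ be the midpoint of the interval of the innermost call making that query. For the parameter $F=c_2\Gamma$, define
$$
f_{\rm out}(n)=\sup_{n'\le n,\ x\notin I}e^{Rn'}\,\mathbb P_x(A_{n'}),
\qquad
f_{\rm in}(n)=\sup_{n'\le n,\ x\in I}\frac{e^{Rn'}}{|I|}\,\mathbb E_x\big[|\widehat X_{n'}-x|;A_{n'}\big].
$$
Both are zero for $n<1$.

For $n\le m$, the $n$th query belongs to one of at most $m$ steps. If that step is a query or a test, we bound $e^{Rn}$ by the tilt at the end of the step. If it is a subcall, then at least $m_0=\log_aG$ queries preceded it, since some weight had to grow from $1/G$ to $\Gamma$. The bounds above therefore give
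$$
\begin{aligned}
f_{\rm out}(n)&\le cm\big(1+f_{\rm out}(n-m_0)\big),\\
f_{\rm in}(n)&\le cmG\big(1+f_{\rm out}(n-m_0)+f_{\rm in}(n-m_0)/G\big).
\end{aligned}
$$
It follows that $\max\{f_{\rm out}(m),f_{\rm in}(m)/G\}\le(3cm)^{1+m/m_0}$. Both functions are thus at most $e^{O(\sqrt m\ln m)}$.

For a general parameter $F$, only the bound for the call's own failed test changes. By (11), the same estimates hold with an extra factor $F^{1/3}$.

**Completing the proof.** Set $F=2c_2K$. Run $\mathrm{Search}(\cdot,F)$ on $I_j,I_{j-1},\dots,I_0,I_0,\dots$, starting each call when the previous one returns. After $m$ queries in total, output the midpoint of the interval of the innermost call that made the last query.

The first $j-i$ calls have $x$ outside their interval. Each returns with tilted probability $O(K^{1/3})$, and an estimate produced during any of them has error at most $K^{-i}$.

All later calls have $x$ inside their interval. Each returns with tilted probability at most $1/(2K)$, while the next interval is at most $K$ times longer. Their contributions therefore form a geometric series with ratio at most $1/2$.

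Summing over the call that makes the $m$th query gives
$$
e^{Rm}\,\mathbb E_x|\widehat X-x|\le(cK^{1/3})^{j-i+1}K^{-i}e^{c\sqrt m\ln m},
$$
as claimed. ∎
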